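# Bounding the Sliced Wasserstein Distance using Threshold Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

*A generator trained with the sliced Wasserstein distance only ever sees mini-batches. Deshpande, Zhang and Schwing showed that the squared distance between the underlying distributions is nevertheless at most 16 times the expected mini-batch loss. The constant can be lowered to 1 by Kantorovich duality, or by selecting optimal transport plans for the batches and averaging them. Here, we obtain the constant 1 from the definition of the distance, without invoking any theorem of optimal transport. After counting the mass that must cross a pair of thresholds, the bound reduces to the scalar inequality $(\mathbb{E}Z)_+\le\mathbb{E}[Z_+]$. No independence or moment assumption is needed.*

## 1. Introduction

Generative models are fitted by comparing samples, although the goal is to match distributions. A training objective is therefore useful only if a small loss on samples forces a small distance between distributions.

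For the sliced Wasserstein distance $\tilde W_2$, this guarantee is the main theorem of Deshpande *et al.* [5, Claim 1]. If $\hat{\mathbb P}_d$ and $\hat{\mathbb P}_f$ are empirical measures of the data distribution $\mathbb P_d$ and the generated distribution $\mathbb P_f$, then

$$\tilde W_2^2(\mathbb P_d,\mathbb P_f)\le 16\,\mathbb E[\tilde W_2^2(\hat{\mathbb P}_d,\hat{\mathbb P}_f)].\tag{1}$$

The square on the right is missing from the printed statement, but Eq. (1) is what the argument in [5] establishes. We treat the printed form in Sec. 3.2.

In this paper we prove Eq. (1) with the optimal constant 1, starting from one observation. Fix thresholds $s<t$ on a line. If there is more real mass to the left of $s$ than generated mass to the left of $t$, the surplus has to cross both thresholds. The squared distance is an integral of such surpluses, and sampling cannot decrease a surplus on average.

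Neither the constant 1 nor the integral formula is new. Our contribution is the deduction of one from the other, which gives a complete proof using only Tonelli's theorem and inverse transform sampling.

## 2. Related Work

We know of four earlier routes to the bound. The last three concern the ordinary Wasserstein distance, and give the sliced statement after integration over directions.

**Triangle Inequalities:** The proof in [5] passes from $\mathbb P_d$ to $\mathbb P_f$ through both empirical measures. It controls the two sampling errors with a theorem of Bobkov and Ledoux [2, Theorem 4.3] and a variance decomposition for independent order statistics.

**Duality:** Papp and Sherlock [9] show that the plug-in estimate of $W_2^2$ has nonnegative bias. Lemma 3 of an earlier arXiv version derives this from Kantorovich duality. It assumes finite second moments, and already allows dependent samples of unequal sizes.

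**Averaged Plans:** One can select an optimal plan for every pair of batches and check that the average of these plans couples the two distributions. Fatras *et al.* [6, Proposition 1] do this for discrete distributions. For general ones, see Pooladian *et al.* [10] and Boïté *et al.* [3, Sec. 3]. We regard this as the simplest earlier proof, and compare it with ours in Sec. 4.

**Convexity:** The bound is a special case of the convexity of the optimal cost under arbitrary mixtures [11, Theorem 4.8], which is itself proved by averaging plans.

Our tools are classical. Bounding a joint probability by its marginals goes back to Hoeffding [8] and Fréchet [7], and Dall'Aglio [4] used such bounds to solve the transport problem on the line. The resulting formula, Eq. (4) below, can be found in [2, Sec. 2], and we include its proof. Vauthier *et al.* [12] recently used distribution functions to construct estimators of the sliced distance. None of the works above is used as a black box.

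## 3. Approach

For distributions $\mu,\nu$ on $\mathbb R$, let

$$W_2^2(\mu,\nu)=\inf_{X\sim\mu,\;Y\sim\nu}\mathbb E[(X-Y)^2]\in[0,\infty],\tag{2}$$

where the infimum ranges over all joint laws with these marginals. For a distribution $\mathbb P$ on $\mathbb R^k$ and a direction $\omega$ in the unit sphere $\Omega$, let $\mathbb P^\omega$ be the law of $\omega^\top x$ for $x\sim\mathbb P$. The sliced distance is given by

$$\tilde W_2^2(\mathbb P,\mathbb Q)=\int_\Omega W_2^2(\mathbb P^\omega,\mathbb Q^\omega)\,d\omega.\tag{3}$$

We take $d\omega$ to be the uniform probability measure. The results of Sec. 3.1 hold, with the same proofs, for any finite measure on $\Omega$, *e.g.*, surface measure or an average over finitely many directions.

We start on the line. Write $z_+=\max(z,0)$, and let $F,G$ be the distribution functions of $\mu,\nu$. For $s<t$, every coupling moves mass at least $(F(s)-G(t))_+$ rightward across both thresholds, and at least $(G(s)-F(t))_+$ leftward. A single coupling attains all these bounds at once, which yields

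$$W_2^2(\mu,\nu)=2\iint_{s<t}\Big[\big(F(s)-G(t)\big)_++\big(G(s)-F(t)\big)_+\Big]\,ds\,dt.\tag{4}$$

We verify this in Appendix A. No optimization remains in Eq. (4), and a mini-batch estimates each difference in it without bias.

### 3.1. The mini-batch loss bounds the distance

Let $x_1,\dots,x_n$ each have law $\mathbb P_d$, and let $y_1,\dots,y_m$ each have law $\mathbb P_f$. Their empirical measures are $\hat{\mathbb P}_d=\frac1n\sum_i\delta_{x_i}$ and $\hat{\mathbb P}_f=\frac1m\sum_j\delta_{y_j}$. The setting of [5] is that of independent samples with $m=n$.

**Claim 1** *For all distributions $\mathbb P_d,\mathbb P_f$ on $\mathbb R^k$, all $n,m\ge1$, and any dependence among the samples,*

$$\tilde W_2^2(\mathbb P_d,\mathbb P_f)\le\mathbb E[\tilde W_2^2(\hat{\mathbb P}_d,\hat{\mathbb P}_f)].\tag{5}$$

**Proof:** Given in Appendix A.

Two distinct point masses give equality, so the constant is optimal. The guarantee for the trained generator [5, Corollary 1] follows, with 1 in place of 14.

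**Corollary 1** *For independent batches of $n$ i.i.d. samples, put $L(\mathbb P_f)=\mathbb E[\tilde W_2^2(\hat{\mathbb P}_d,\hat{\mathbb P}_f)]$. If $\mathbb P_f^*$ minimizes $L$ over a class of distributions containing $\mathbb P_d$, and $\hat{\mathbb P}_d'$ is an independent copy of $\hat{\mathbb P}_d$, then*

$$\tilde W_2^2(\mathbb P_d,\mathbb P_f^*)\le\mathbb E[\tilde W_2^2(\hat{\mathbb P}_d,\hat{\mathbb P}_d')].\tag{6}$$

**Proof:** Given in Appendix B.

### 3.2. The statements as printed

The two results appear in [5] with some squares omitted:

$$\tilde W_2^2(\mathbb P_d,\mathbb P_f)\le16\,\mathbb E[\tilde W_2(\hat{\mathbb P}_d,\hat{\mathbb P}_f)],\tag{7}$$

$$\tilde W_2(\mathbb P_d,\mathbb P_f^*)\le14\,\mathbb E[\tilde W_2(\hat{\mathbb P}_d,\hat{\mathbb P}_d')],\tag{8}$$

where $\mathbb P_f^*$ minimizes $L$ over all distributions. These are evidently misprints: Eqs. (18) and (24) of [5] combine to give our Eq. (1), and Sec. 4.1 of [5] applies the corollary in squared form. The next claim shows that restoring the squares loses nothing. On every compact data space where Eq. (7) is valid, it follows from Claim 1.

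**Claim 2** *Let $\mathcal X\subset\mathbb R^k$ be a nonempty compact set of diameter $\Delta$. Eq. (7) holds for all distributions on $\mathcal X$ if and only if $\Delta\le16\sqrt k$. Eq. (8) fails on $[0,1]$, even if 14 is replaced by any other constant.*

**Proof:** Given in Appendix C.

In particular, Eq. (7) holds as printed for images with pixel values in $[0,1]$ or $[-1,1]$.

## 4. Comparison of Proofs

Tab. 1 lists what each proof needs to know about optimal transport beyond the definition in Eq. (2).

| Proof | Transport results invoked | Remaining argument | Constant |
|---|---|---|---|
| Original [5] | Triangle inequality; optimality of sorting; [2, Theorem 4.3] | Decompose variances of order statistics | 16 |
| Duality [9] | Kantorovich duality | Average the dual objective | 1 |
| Averaged plans [3, 6, 10] | Existence and measurable choice of optimal batch plans | Build the mixed plan; compute its marginals and cost | 1 |
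| Convexity [11] | A general form of the claim itself | Specialize | 1 |
| This paper | None | Count crossings; apply $(\mathbb EZ)_+\le\mathbb E[Z_+]$ | 1 |

Table 1. Ingredients of the proofs.

The duality and averaged-plan proofs are also only a few lines long once their second column is granted. The saving is in the complete argument. On the line, for instance, the averaged-plan proof first needs to know that sorted matchings are optimal among all couplings. It then assembles a coupling of the distributions from random matchings. Counting crossings is a classical proof of that first step alone, and when the count is finished, Claim 1 is already one scalar inequality away. No plans have to be selected or averaged.

This shortcut relies on one-dimensional projections. Unlike duality and averaged plans, it does not give the corresponding bound for the unsliced distance in $\mathbb R^k$.

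## 5. Conclusions

We gave a self-contained proof that the expected mini-batch loss bounds the squared sliced Wasserstein distance, with the optimal constant. The inequality holds separately for each direction and each pair of thresholds. The only property of sampling that it uses is that empirical frequencies are unbiased.

## References

[1] M. G. Bellemare, I. Danihelka, W. Dabney, S. Mohamed, B. Lakshminarayanan, S. Hoyer, and R. Munos. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

[2] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261(1259), 2019.

[3] S. Boïté, J. Delon, and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.

[4] G. Dall'Aglio. Sugli estremi dei momenti delle funzioni di ripartizione doppia. *Ann. Scuola Norm. Sup. Pisa*, 10, 1956.

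[5] I. Deshpande, Z. Zhang, and A. Schwing. Generative modeling using the sliced Wasserstein distance. In *CVPR*, 2018. arXiv:1803.11188.

[6] K. Fatras, Y. Zine, R. Flamary, R. Gribonval, and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. In *AISTATS*, 2020. arXiv:1910.04091.

[7] M. Fréchet. Sur les tableaux de corrélation dont les marges sont données. *Ann. Univ. Lyon, Sect. A*, 14, 1951.

[8] W. Hoeffding. Maßstabinvariante Korrelationstheorie. *Schr. Math. Inst. Univ. Berlin*, 5, 1940.

[9] T. P. Papp and C. Sherlock. Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.

[10] A.-A. Pooladian, H. Ben-Hamu, C. Domingo-Enrich, B. Amos, Y. Lipman, and R. T. Q. Chen. Multisample flow matching: Straightening flows with minibatch couplings. In *ICML*, 2023.

[11] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[12] C. Vauthier, Q. Mérigot, and A. Korba. Highly data parallelizable estimation of the sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.

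# Appendix

## A. The mini-batch loss bounds the distance

**Claim 1** *For all distributions $\mathbb P_d,\mathbb P_f$ on $\mathbb R^k$, all $n,m\ge1$, and any dependence among the samples,*

$$\tilde W_2^2(\mathbb P_d,\mathbb P_f)\le\mathbb E[\tilde W_2^2(\hat{\mathbb P}_d,\hat{\mathbb P}_f)].$$

**Proof:** We first verify Eq. (4). For $x<y$, the triangle $\{(s,t):x\le s<t<y\}$ has area $(x-y)^2/2$. By Tonelli's theorem, any pair $X\sim\mu$, $Y\sim\nu$ therefore satisfies

$$\mathbb E[(X-Y)^2]=2\iint_{s<t}\big[\Pr(X\le s,\,Y>t)+\Pr(Y\le s,\,X>t)\big]\,ds\,dt.$$

For events $A,B$ we have $\Pr(A\setminus B)\ge(\Pr A-\Pr B)_+$, with equality if one contains the other. So the two probabilities above are at least $(F(s)-G(t))_+$ and $(G(s)-F(t))_+$.

To attain both bounds, take $U$ uniform on $(0,1)$ and set $X=\min\{r:F(r)\ge U\}$ and $Y=\min\{r:G(r)\ge U\}$. Then $\{X\le r\}=\{U\le F(r)\}$ and $\{Y\le r\}=\{U\le G(r)\}$ for every $r$. Hence the marginals are correct and any two of these events are nested. This proves Eq. (4).

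Now fix $\omega$, and let $F,G,\hat F,\hat G$ be the distribution functions of $\mathbb P_d^\omega,\mathbb P_f^\omega,\hat{\mathbb P}_d^\omega,\hat{\mathbb P}_f^\omega$. Since $\hat F(s)=\frac1n\sum_i\mathbf 1\{\omega^\top x_i\le s\}$, we have $\mathbb E[\hat F(s)]=F(s)$, and likewise $\mathbb E[\hat G(t)]=G(t)$. The inequality $(\mathbb EZ)_+\le\mathbb E[Z_+]$ gives

$$\big(F(s)-G(t)\big)_+\le\mathbb E\big[\big(\hat F(s)-\hat G(t)\big)_+\big],$$

and the same holds with the two distributions exchanged. Add these two inequalities, integrate over $s<t$ and $\omega$, and apply Eq. (4) on both sides. All integrands are nonnegative and jointly measurable in $s$, $t$, $\omega$ and the samples, so Tonelli's theorem moves the expectation outside and gives the claim. ∎

## B. Guarantee for the trained generator

**Corollary 1** *If $\mathbb P_f^*$ minimizes $L$ over a class of distributions containing $\mathbb P_d$, then*

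$$\tilde W_2^2(\mathbb P_d,\mathbb P_f^*)\le\mathbb E[\tilde W_2^2(\hat{\mathbb P}_d,\hat{\mathbb P}_d')].$$

**Proof:** By Claim 1 and minimality,

$$\tilde W_2^2(\mathbb P_d,\mathbb P_f^*)\le L(\mathbb P_f^*)\le L(\mathbb P_d)=\mathbb E[\tilde W_2^2(\hat{\mathbb P}_d,\hat{\mathbb P}_d')].\qquad∎$$

## C. The statements as printed

**Claim 2** *Let $\mathcal X\subset\mathbb R^k$ be a nonempty compact set of diameter $\Delta$. Eq. (7) holds for all distributions on $\mathcal X$ if and only if $\Delta\le16\sqrt k$. Eq. (8) fails on $[0,1]$, even if 14 is replaced by any other constant.*

**Proof:** By symmetry, $\int_\Omega(\omega^\top z)^2\,d\omega=\|z\|^2/k$. Projecting the independent coupling thus shows that any two distributions on $\mathcal X$ are at sliced distance at most $\Delta/\sqrt k$. Together with Claim 1, this gives

$$\tilde W_2^2(\mathbb P_d,\mathbb P_f)\le\frac{\Delta}{\sqrt k}\,\mathbb E[\tilde W_2(\hat{\mathbb P}_d,\hat{\mathbb P}_f)].$$

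Point masses at distance $\Delta$ give equality, which proves the first assertion.

For the second we use a Bernoulli distribution, as Bellemare *et al.* [1] do to exhibit biased minimizers. Let $k=n=1$, let $\mathbb P_d=(1-\varepsilon)\delta_0+\varepsilon\delta_1$ with $0<\varepsilon<1$, and put $v=\varepsilon(1-\varepsilon)$. Then

$$L(\mathbb P_f)=v+\mathbb E_{y\sim\mathbb P_f}[(y-\varepsilon)^2],$$

so $\mathbb P_f^*=\delta_\varepsilon$. Consequently $\tilde W_2(\mathbb P_d,\mathbb P_f^*)=\sqrt v$, while $\mathbb E[\tilde W_2(\hat{\mathbb P}_d,\hat{\mathbb P}_d')]=2v$. The ratio $1/(2\sqrt v)$ is unbounded as $\varepsilon\to0$. ∎
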